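# MONOTONE PREFERENCE LEARNING WITH ARBITRARY FEATURES: THE PRICE OF MONOTONICITY IS A COMMUTE TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference learner is *gap monotone* if a better result for $a$ against $b$ never lowers $a$, and never raises $b$, relative to any other alternative. Existing guarantees either ignore features or restrict their geometry. We determine the statistical cost of this requirement when every learning rule is allowed. The cost is governed by a parameter $\kappa$ of the graph of compared pairs, which on regular graphs is the largest commute time divided by the number $A$ of alternatives. With $T$ comparisons and $D$ features: *(i)* for all features, a gap monotone rule has squared error $O(\kappa D/T)$; *(ii)* on balanced graphs, including all bounded-degree graphs, no rule can improve the factor $\kappa$; and *(iii)* when alternatives are rarely compared twice, any Bradley–Terry learner, linear or not, can be made gap monotone at the same cost. Monotonicity therefore costs a constant factor under uniform pairing and a factor $\log A$ on a two-dimensional torus. On a path it can erase the entire benefit of features. For Gaussian outcomes, we also find the exact asymptotic cost for every feature set and every graph.

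## 1 INTRODUCTION

A system that learns scores from comparisons is asked to do two things. It should generalize, using features to score alternatives that it has seldom or never seen. It should also be monotone, so that reporting a preference for $a$ cannot backfire on $a$. The featureless Bradley–Terry estimator is monotone in the strong sense of social choice (Noothigattu et al., 2020), but its error is of order $A/T$ (Shah et al., 2016). A linear model has error of order $D/T$, but is generally not monotone (Fageot et al., 2025).

Anonymous (2027) made this conflict precise for stochastic gradient descent (SGD). Its steps are gap monotone exactly when no three feature vectors form an obtuse angle, which for distinct features forces $A\le 2^D$. That work leaves the general conflict unresolved. Its obstruction concerns one algorithm, and does not say how much accuracy the best monotone learner must give up.

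We answer this question. The deciding factor turns out to be which pairs get compared. Our contributions are the following.

- In Section 3.1 we construct, for any features, any pairing distribution and any base distribution, an exactly gap monotone rule with error $O(\kappa D/T)$. Uniform pairing has $\kappa<2$, so the parametric rate is attained however large $A$ is.
- In Section 3.2 we make an arbitrary learner, such as a neural reward model, gap monotone when outcomes are binary and data are sparse.
- In Section 4 we prove lower bounds for all gap monotone rules.
  - The factor $\kappa$ is necessary on every balanced graph. On a path, a single feature already forces the featureless rate $A/T$.
  - For given features, a convex program determines the asymptotic error. The angle condition of Anonymous (2027), applied to whitened features, characterizes when its value is exactly $D$.

Appendix A discusses earlier work and the origin of the tools we use.

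## 2 MODEL AND LEARNING RULES

### 2.1 Generative model

We use the Generalized Bradley–Terry model (Fageot et al., 2024). Let $\mathcal A$ be a set of $A$ alternatives, and let $Q$ be a distribution on ordered pairs of distinct alternatives, with support $E$. For $e=(a,b)$ and $\theta\in\mathbb R^{\mathcal A}$, write $\theta_e\triangleq\theta_a-\theta_b$ and $u_e\triangleq\mathbf 1_a-\mathbf 1_b$.

Let $f$ be a non-degenerate base distribution with finite exponential moments and cumulant generating function $\Phi$. We observe $T$ independent samples $(e_t,r^t)$. Here $e_t\sim Q$, and given $e_t=e$, the outcome $r^t$ has density $\exp(r\theta^\star_e-\Phi(\theta^\star_e))$ with respect to $f$. Its mean is $\Phi'(\theta^\star_e)$ and its variance is $\Phi''(\theta^\star_e)$. The Bradley–Terry model has $f$ uniform on $\{-1,1\}$.

**Assumption 1.** *We have $|\theta^\star_e|\le B$ for all $e\in E$.*

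Let $\mu>0$ and $M$ be the minimum and maximum of $\Phi''$ on $[-B,B]$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $f$ and $B$.

The *pairing graph* has Laplacian $L\triangleq\sum_eQ_eu_eu_e^\top$. We normalize scores to lie in the range $\mathcal H$ of $L$, which consists of the vectors that sum to zero on each connected component. Error is measured by
$$\|\theta-\theta^\star\|_Q^2\triangleq\sum_eQ_e(\theta_e-\theta_e^\star)^2 .$$
For Gaussian $f$ this is proportional to the excess population loss. It bounds that loss up to a constant whenever $\Phi''$ is bounded, as it is for Bradley–Terry.

Given features $x_a\in\mathbb R^D$, put $z_e\triangleq x_a-x_b$, and let $\theta^\beta\in\mathcal H$ be the score vector with $\theta^\beta_e=\langle\beta,z_e\rangle$ on $E$. After restricting to the span of the $z_e$, we may assume that $S_0\triangleq\sum_eQ_ez_ez_e^\top$ is invertible. We write $\|v\|_S^2\triangleq v^\top Sv$.

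### 2.2 Monotone rules

A *rule* is any measurable map from datasets to scores $\hat\theta\in\mathcal H$. Its output need not be linear in the features. For $e=(a,b)$, define the closed convex cone
$$\mathcal C_e\triangleq\{v\in\mathcal H:\ v_b\le v_c\le v_a\text{ for all }c\in\mathcal A\}.$$

**Definition 1.** A rule is *gap monotone* if, for every dataset and every $t$, increasing $r^t$ while keeping the rest fixed changes $\hat\theta$ by an element of $\mathcal C_{e_t}$.

Thus $a$ gains the most and $b$ loses the most. In particular, the score of $a$, its rank and its softmax probability cannot get worse. The definition protects every past comparison, whereas the stepwise notion of Anonymous (2027) constrains only the latest update.

### 2.3 The pairing graph as an electrical network

For $a,c$ in the same component, the effective resistance is
$$R_{ac}\triangleq\|\mathbf 1_a-\mathbf 1_c\|_{L^+}^2=\max_{\theta\in\mathcal H\setminus\{0\}}\frac{(\theta_a-\theta_c)^2}{\|\theta\|_Q^2}.$$
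Let $R$ be the largest such resistance, and let $R_0\triangleq\max_{e\in E}R_e$. Put $q_a\triangleq\sum_{e\ni a}Q_e$ and $q\triangleq\max_aq_a$. Our bounds involve
$$\kappa\triangleq qR\qquad\text{and}\qquad\rho\triangleq R/R_0 .$$
Testing with $\mathbf 1_a$ gives $R_{ab}\ge1/q_a$, so $1\le\rho\le\kappa$. A family of designs is *balanced* if $qR_0=O(1)$, that is, if $\rho$ and $\kappa$ have the same order.

The random walk on the pairing graph has commute time $2R_{ac}$ between $a$ and $c$ (Chandra et al., 1989). If all alternatives are compared equally often, then $q=2/A$, and $\kappa$ is the largest commute time divided by $A$.

## 3 CONVERGENCE RESULTS

### 3.1 Arbitrary features

We fit a linear model, then give the two participants in each comparison a correction large enough to dominate that comparison's effect on everyone else. The corrections must be centered at the fitted model, or they would accumulate into a bias. Centering makes every correction depend on every outcome, which threatens monotonicity again. The following reweighting keeps this feedback small.

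**Lemma 1.** *For every $\tau>0$ there are weights $w_e\in(0,1]$ and a set $U\subseteq\mathcal A$ with $|U|\le2D/\tau$ such that the following holds. We have $w_e=1$ unless $e$ meets $U$, and the quantities*
$$S\triangleq\sum_eQ_ew_ez_ez_e^\top+S_0/T,\qquad \ell_e\triangleq Q_ew_e\|z_e\|_{S^{-1}}^2$$
*satisfy $\sum_e\ell_e\le D$ and $\sum_{e\ni a}\ell_e\le\tau$ for every $a$.*

*Proof.* Set $w_{(a,b)}=\exp(-\nu_a-\nu_b)$ and minimize $\log\det S+\tau\sum_a\nu_a$ over $\nu\in[0,\infty)^{\mathcal A}$. A minimizer exists because $S\succeq S_0/T$. The partial derivative in $\nu_a$ is $\tau-\sum_{e\ni a}\ell_e$. At the minimizer it is nonnegative, and it vanishes on $U\triangleq\{a:\nu_a>0\}$. Finally, $\sum_e\ell_e=\operatorname{Tr}(S^{-1}(S-S_0/T))\le D$, so $\tau|U|\le2D$. □

Apply Lemma 1 with $\tau\triangleq\mu/(4M)$. Call a pair *heavy* if it meets $U$, and *light* otherwise. Define
$$y_e\triangleq\frac1T\sum_{t:\,e_t=e}r^t,\qquad\gamma_e\triangleq w_e\|z_e\|_{S^{-1}},\qquad\alpha\triangleq\frac{4M\sqrt R}{\mu^2}.$$
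Let $G$ be the $C^2$ function that equals $\Phi$ on $[-B,B]$ and is quadratic on either side of this interval. Its derivative $g\triangleq G'$ satisfies $\mu\le g'\le M$. The rule has three steps.

1. Fit the reweighted linear model:
$$\hat\beta\triangleq\arg\min_\beta\ \sum_ew_e\big[Q_eG(\langle\beta,z_e\rangle)-y_e\langle\beta,z_e\rangle\big]+\frac{\mu}{2T}\|\beta\|_{S_0}^2. \tag{1}$$
2. Put $\hat y_e\triangleq Q_e\,g(\langle\hat\beta,z_e\rangle)$. Let $\tilde y_e$ equal $y_e$ on heavy pairs and $\hat y_e$ on light pairs. Fit free scores:
$$\tilde\theta\triangleq\arg\min_{\theta\in\mathcal H}\ \sum_e\big[Q_eG(\theta_e)-\tilde y_e\theta_e\big]. \tag{2}$$
3. Output
$$\hat\theta\triangleq\tilde\theta+\alpha\sum_e\gamma_e(y_e-\hat y_e)u_e. \tag{3}$$

**Theorem 1.** *For every $Q$, all features and every $T\ge1$, the rule (3) is gap monotone. Under Assumption 1,*
$$\mathbb E\|\hat\theta-\theta^\star\|_Q^2\lesssim\kappa\Big(\frac DT+\min_\beta\|\theta^\beta-\theta^\star\|_Q^2\Big).$$

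The proof is in Appendix B.2. The bound needs no condition on the angles, norms or conditioning of the features. It also holds for $T\ll A$, when most alternatives have never been compared. The rule uses knowledge of $Q$, $T$, $f$ and $B$.

**Remark 1 (Online use).** In the Bradley–Terry model, evaluate (3) after each observation, keeping the normalization $1/T$ in $y$. Observation $t$ changes $y_{e_t}$ by $r^t/T$, and the proof shows that $\partial\hat\theta/\partial y_e\in\mathcal C_e$ everywhere. The residual $r^t-\tanh(\cdot)$ has the sign of $r^t$. Hence every step is individually and gap monotone in the pathwise sense of Anonymous (2027), and Theorem 1 bounds the error of the last iterate.

### 3.2 Arbitrary learners

When data are sparse, linearity is unnecessary. Let $F$ be any rule defined for all sample sizes, and let $\mathcal R_F(N)\triangleq\mathbb E\|F-\theta^\star\|_Q^2$ be its error on $N$ samples.

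**Theorem 2.** *Consider the Bradley–Terry model. For every $F$ and all integers $n,T\ge1$, there is a gap monotone rule such that, for every $\theta^\star$ satisfying Assumption 1,*
$$\mathbb E\|\hat\theta-\theta^\star\|_Q^2\le6\kappa\,\mathbb E\,\mathcal R_F(N)+\frac{2B^2T(Tq)^n}{(n+1)!},\qquad N\sim\operatorname{Bin}\Big(T,\frac{\mu}{\mu+32n^2}\Big).$$
*The transformation does not use $Q$.*

The proof is in Appendix B.3. If $Tq\le T^{-\epsilon}$, take $n=\lceil2/\epsilon\rceil$. The last term is then at most $B^2/T$, and $F$ is run on a constant fraction of the data. If only $Tq\le1$, then $n=O(\log T)$ suffices. This is a statistical guarantee: we do not claim that the transformation is computationally efficient.

## 4 THE PRICE OF MONOTONICITY

Define the monotone minimax error and the price of a design by
$$\mathcal M_T(x,Q)\triangleq\inf_{\hat\theta\text{ gap monotone}}\ \sup_{\beta:\,\max_e|\theta^\beta_e|\le B}\mathbb E_\beta\|\hat\theta-\theta^\beta\|_Q^2,\qquad\Pi(Q)\triangleq\sup_{D,x,T}\frac{\mathcal M_T(x,Q)}{D/T}.$$
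The denominator is the usual rate without monotonicity. Randomization does not help, since averaging a rule over its internal randomness preserves monotonicity and cannot increase the error.

### 4.1 Lower bound and graph conditions

A comparison can move a distant score gap only as far as it moves its own gap. If distant gaps are much larger than the compared ones, a monotone learner must therefore overreact to noise.

**Theorem 3.** *For every $Q$ there is a single feature $(D=1)$ with $\max_e|z_e|\le1$ such that every gap monotone rule satisfies, for all $T\ge1$ and $0<s\le B$,*
$$\sup_{|\beta|\le s}\mathbb E_\beta\|\hat\theta-\theta^\beta\|_Q^2\ge\frac{\rho}{2(MT+R_0/s^2)}.$$

The proof is in Appendix C.1. Since $s$ is arbitrary, the effect persists for large $T$ even when all scores are small. Letting $T\to\infty$ and combining with Theorem 1 gives our main conclusion.

**Corollary 1.** *For every $Q$, we have $\rho\lesssim\Pi(Q)\lesssim\kappa$. On balanced designs, the price of gap monotonicity is of order $\kappa$.*

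Table 1: The price when $Q$ is uniform on the edges of a graph. Constants may depend on the parameters described as fixed. See Appendix C.3.

| Compared pairs | Order of $\Pi(Q)$ |
|---|---|
| All pairs | $1$ |
| All pairs within equal groups (responses to one prompt) | $1$ |
| Regular expander with fixed spectral gap | $1$ |
| Torus of fixed dimension at least 3 | $1$ |
| Two-dimensional torus | $\log A$ |
| Ladder: alternatives at most $k$ places apart | $1+A/k^2$ |
| Path | $A$ |
| Connected graph of fixed maximum degree | largest resistance, with unit resistors |

**Example 1 (Matchmaking).** On a path, $\rho=R_0=A-1$, so Theorem 3 forces error of order $\min(1,A/T)$ in a one-parameter model. No bound in terms of $D$, $B$ and $T$ alone can therefore guarantee that a monotone rule learns. Widening the window restores generalization: on a ladder the price is bounded exactly when $k=\Omega(\sqrt A)$.

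**Remark 2 (Scope).** The lower bounds concern Definition 1 and squared error. They transfer to the population loss for Gaussian $f$, and for any $f$ among rules whose gaps on $E$ stay bounded. On unbalanced designs, such as a star, the two sides of Corollary 1 can be far apart. The next result applies to those designs too.

### 4.2 Asymptotic price for given features

Define the *monotone dimension* as the value of a convex quadratic program:
$$D_{\rm mon}\triangleq\min\Big\{\sum_e\frac{\|\psi_e\|_Q^2}{Q_e}:\ \psi_e\in\mathcal C_e,\ \ \sum_e\langle\beta,z_e\rangle\psi_e=\theta^\beta\ \text{ for all }\beta\Big\}. \tag{4}$$

**Theorem 4.** *For every $Q$ and all features,*
$$\frac{D_{\rm mon}}M\le\liminf_{T\to\infty}T\mathcal M_T\le\limsup_{T\to\infty}T\mathcal M_T\le\frac{D_{\rm mon}}\mu .$$
*Moreover, $D\le D_{\rm mon}\le A-1$. On a connected graph, $D_{\rm mon}=D$ if and only if*
$$(x_a-x_b)^\top S_0^{-1}(x_a-x_c)\ge0$$
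*for all $c$ and all $a,b$ that are compared in either order.*

The proof is in Appendix C.2. For Gaussian $f$ we have $\mu=M$, and the minimax excess population loss is asymptotic to $D_{\rm mon}/(2T)$.

This gives the angle condition a meaning for all learners. With Gaussian outcomes and uniform pairing, an obtuse angle among the whitened features rules out full efficiency. By Theorem 1, the loss is never more than a constant factor.

**Remark 3.** The price can multiply the whole dimension. Take $D$ equally weighted disjoint copies of a design, each with its own feature from Theorem 3. Then $\kappa$ and $\rho$ are unchanged, and $D_{\rm mon}\ge\rho D$ (Appendix C.2).

# Supplementary material

## A ADDITIONAL RELATED WORK

**Monotonicity without features.** Noothigattu et al. (2020) prove gap monotonicity for maximum likelihood in random utility models. Bareilles et al. (2025) call the property fully pairwise monotonicity and prove it for the featureless Generalized Bradley–Terry estimator. They consider it unlikely to hold in practical fine-tuning.

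**Monotonicity with features.** Fageot et al. (2025) obtain individual monotonicity for diffusion embeddings. They also observe that appending a large multiple of the identity to an embedding enforces their criterion for a given comparison Laplacian. This is the closest precedent for the corrections in (3), and it comes without an error rate. Fageot et al. (2026) allow all embeddings, but protect only the gap between the two compared alternatives. Nasipuri et al. (2026) use item-specific slack to enforce the Pareto and majority axioms of Ge et al. (2024).

**Tools.** Effective resistance is known to control estimation error in featureless models (Hendrickx et al., 2020; Han et al., 2026). Lemma 1 is a vertex version of the leverage-reducing reweighting of Cohen et al. (2015). Theorem 2 draws on the stability of bagging (Soloff et al., 2024), smooth bounds on local sensitivity (Nissim et al., 2007) and biased Fourier analysis (O'Donnell, 2014). The lower bounds add cone constraints to the Cramér–Rao argument.

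**Positioning.** The monotonicity results above analyze particular estimators. We optimize over all rules. To our knowledge, neither the parametric rate for arbitrary features under gap monotonicity nor the role of resistance in its price has appeared before.

## B PROOFS OF THE CONVERGENCE RESULTS

### B.1 Electrical facts

**Lemma 2.** *Let $v\in\mathcal H$ and $e\in E$.*

1. *$\|v\|_\infty^2\le R\|v\|_Q^2$ and $\|v\|_Q^2\le2q\|v\|_2^2$.*
2. *If $W=\sum_{e'\in E}k_{e'}u_{e'}u_{e'}^\top$ with all $k_{e'}>0$, then $W^+u_e\in\mathcal C_e$.*
3. *If $\|v\|_\infty\le h/2$, then $hu_e+v\in\mathcal C_e$.*

*Proof.* (1) Each $a$ has some $c$ in its component with $v_av_c\le0$. Thus $|v_a|\le|v_a-v_c|\le\sqrt R\|v\|_Q$. The second bound follows from $(v_a-v_b)^2\le2v_a^2+2v_b^2$.

(2) Let $e=(a,b)$ and $\phi=W^+u_e$, which vanishes outside the component of $e$. At every $c\ne a$ we have $(W\phi)_c\le0$. If such a $c$ maximizes $\phi$ on the component, so do all its neighbors. By connectivity $a$ is a maximizer, and $\phi_a\ge0$ because $\phi\in\mathcal H$. The argument for $b$ is symmetric.

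(3) Coordinate $a$ is at least $h/2$, coordinate $b$ is at most $-h/2$, and all others lie in $[-h/2,h/2]$. □

### B.2 Proof of Theorem 1

The definitions give
$$Q_e\gamma_e\|z_e\|_{S^{-1}}=Q_e\gamma_e^2/w_e=\ell_e,\qquad\sum_eQ_e\gamma_e^2\le D. \tag{5}$$
The Hessian $H$ of (1) satisfies $H\succeq\mu S$. The Hessian of (2) is $W=\sum_eQ_eg'(\theta_e)u_eu_e^\top\succeq\mu L$. Both minimizers therefore exist and are unique. By the implicit function theorem, $\hat\theta$ is a $C^1$ function of $y\in\mathbb R^E$.

**Monotonicity.** Since $\mathcal C_e$ is a closed convex cone, it suffices to show that $\partial\hat\theta/\partial y_e\in\mathcal C_e$ at every $y$. Put $\dot\beta\triangleq\partial\hat\beta/\partial y_e=H^{-1}w_ez_e$. Then
$$\mu\|\dot\beta\|_S^2\le\dot\beta^\top H\dot\beta=w_e\langle\dot\beta,z_e\rangle\le\gamma_e\|\dot\beta\|_S,$$
so $\|\dot\beta\|_S\le\gamma_e/\mu$. The derivatives $k_{e'}\triangleq\partial\hat y_{e'}/\partial y_e$ satisfy $|k_{e'}|\le MQ_{e'}|\langle\dot\beta,z_{e'}\rangle|$. Differentiating (2) and (3) gives
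$$\frac{\partial\hat\theta}{\partial y_e}=\mathbf 1\{e\text{ heavy}\}\,W^+u_e+\alpha\gamma_eu_e+v-v',$$
where
$$v\triangleq W^+\sum_{e'\text{ light}}k_{e'}u_{e'},\qquad v'\triangleq\alpha\sum_{e'}\gamma_{e'}k_{e'}u_{e'}.$$

Light pairs have weight one, so Cauchy–Schwarz yields
$$\mu\|v\|_Q^2\le v^\top Wv=\sum_{e'\text{ light}}k_{e'}v_{e'}\le M\|\dot\beta\|_S\|v\|_Q .$$
By Lemma 2(1), $\|v\|_\infty\le M\sqrt R\,\gamma_e/\mu^2=\alpha\gamma_e/4$.

For each alternative $c$, (5) and Lemma 1 give
$$|v'_c|\le\alpha M\|\dot\beta\|_S\sum_{e'\ni c}\ell_{e'}\le\alpha M\tau\gamma_e/\mu=\alpha\gamma_e/4 .$$
Thus $\alpha\gamma_eu_e+v-v'\in\mathcal C_e$ by Lemma 2(3). The remaining term lies in $\mathcal C_e$ by Lemma 2(2).

**Sampling noise.** Let $\bar y_e\triangleq\mathbb Ey_e=Q_eg(\theta_e^\star)$ and $\sigma^2\triangleq\max_{[-B,B]}(\Phi''+\Phi'^2)$. For fixed vectors $v_e$ in a Hilbert space, $\sum_ey_ev_e$ is an average of $T$ independent copies of $r^1v_{e_1}$. Hence
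$$\mathbb E\Big\|\sum_e(y_e-\bar y_e)v_e\Big\|^2\le\frac{\sigma^2}T\sum_eQ_e\|v_e\|^2. \tag{6}$$

**Error of step 1.** Let $\beta^\circ$ minimize $\|\theta^\beta-\theta^\star\|_Q$, with minimum $\delta$. The gradient of (1) at $\beta^\circ$ is
$$\sum_ew_eQ_e\big[g(\theta^{\beta^\circ}_e)-g(\theta^\star_e)\big]z_e-\sum_ew_e(y_e-\bar y_e)z_e+\frac\mu TS_0\beta^\circ .$$
We bound its three terms in the norm $\|\cdot\|_{S^{-1}}$. The first is at most $M\delta$ by Cauchy–Schwarz. The second has mean square at most $\sigma^2D/T$ by (5) and (6). The third is at most $\mu(B+\delta)/\sqrt T$, since $S\succeq S_0/T$. Strong convexity then gives $\mathbb E\|\hat\beta-\beta^\circ\|_S^2\lesssim\delta^2+D/T$.

Write $\hat y_e-\bar y_e=Q_ed_e$ and $\Delta^2\triangleq\sum_eQ_ew_ed_e^2$. Since $\Delta\le M(\|\hat\beta-\beta^\circ\|_S+\delta)$, we obtain
$$\mathbb E\Delta^2\lesssim\delta^2+D/T. \tag{7}$$

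**Error of step 2.** The gradient of (2) at $\theta^\star$ is $\sum_e(\bar y_e-\tilde y_e)u_e$. Light pairs contribute at most $\Delta$ to its $L^+$-norm. Therefore
$$\mu\|\tilde\theta-\theta^\star\|_Q\le\Delta+\Big\|\sum_{e\text{ heavy}}(y_e-\bar y_e)u_e\Big\|_{L^+}.$$
Heavy pairs have total probability at most $q|U|$. By (6), the last term has mean square at most $\sigma^2q|U|R/T\lesssim\kappa D/T$.

**Error of step 3.** We have
$$(\hat\theta-\tilde\theta)/\alpha=\sum_e\gamma_e(y_e-\bar y_e)u_e-\sum_e\gamma_eQ_ed_eu_e .$$
The first sum has expected squared Euclidean norm at most $2\sigma^2D/T$. By (5) and Cauchy–Schwarz, coordinate $c$ of the second sum has square at most
$$\Big(\sum_{e\ni c}\ell_e\Big)\Big(\sum_{e\ni c}Q_ew_ed_e^2\Big).$$
Its squared Euclidean norm is thus at most $2\tau\Delta^2$. Since $q\alpha^2\lesssim\kappa$, Lemma 2(1) and (7) give $\mathbb E\|\hat\theta-\tilde\theta\|_Q^2\lesssim\kappa(\delta^2+D/T)$. Adding the error of step 2 completes the proof. □

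### B.3 Proof of Theorem 2

**Construction.** If some alternative occurs in more than $n$ comparisons, output zero. This event does not depend on the outcomes, so it does not affect monotonicity. The error on it is at most $B^2$, and its probability is at most
$$\sum_a\frac{(Tq_a)^{n+1}}{(n+1)!}\le\frac{2T(Tq)^n}{(n+1)!}.$$

Otherwise, fix the pairs. Let $J\subseteq[T]$ retain each index independently with probability $p\triangleq\mu/(\mu+32n^2)$. Let $F_J$ be $F$ applied to the retained samples, and put $\bar F\triangleq\mathbb E_JF_J$.

For a function of $r\in\{-1,1\}^T$, let $\partial_t$ denote its value at $r^t=1$ minus its value at $r^t=-1$. Write $\partial_I\triangleq\prod_{t\in I}\partial_t$. Define $h_t\ge0$ and the output by
$$h_t^2\triangleq\sum_{I\ni t}(4n^2)^{|I|-1}\|\partial_I\bar F\|_\infty^2,\qquad\hat\theta\triangleq\bar F+2\sum_th_tr^tu_{e_t}.$$

**Monotonicity.** The function $h_t$ does not depend on $r^t$, and $\|\partial_t\bar F\|_\infty\le h_t$. For $t'\ne t$, the reverse triangle inequality gives
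$$|\partial_th_{t'}|^2\le\sum_{I\ni t',\ t\notin I}(4n^2)^{|I|-1}\|\partial_{I\cup\{t\}}\bar F\|_\infty^2\le\frac{h_t^2}{4n^2}.$$
Now
$$\partial_t\hat\theta=4h_tu_{e_t}+\partial_t\bar F+2\sum_{t'\ne t}r^{t'}(\partial_th_{t'})u_{e_{t'}}.$$
Each alternative occurs at most $n$ times, so the last two terms each have sup norm at most $h_t$. Lemma 2(3) gives $\partial_t\hat\theta\in\mathcal C_{e_t}$.

**Error.** Expectations are conditional on the pairs until the last step. Put $V\triangleq\mathbb E_J\mathbb E\|F_J-\theta^\star\|_Q^2$. By Jensen's inequality, $\mathbb E\|\bar F-\theta^\star\|_Q^2\le V$. Using Lemma 2(1), Cauchy–Schwarz and $|I|\le2^{|I|-1}$, we get
$$\|\hat\theta-\bar F\|_Q^2\le16qn\sum_th_t^2\le\frac{2\kappa}n\sum_{I\ne\emptyset}(8n^2)^{|I|}\|\partial_I\bar F\|_Q^2. \tag{8}$$

Let $\chi_t$ be $r^t$ standardized to mean zero and variance one. Expand in the orthonormal basis $\prod_{t\in K}\chi_t$, $K\subseteq[T]$, with coefficients $\bar F[K]$ and $F_J[K]$. Since $F_J[K]=0$ unless $K\subseteq J$, Cauchy–Schwarz gives
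$$\|\bar F[K]\|_Q^2\le p^{|K|}\,\mathbb E_J\|F_J[K]\|_Q^2 .$$
Also $(\partial_t\chi_t)^2\le4/\mu$, so
$$\mathbb E\|\partial_I\bar F\|_Q^2\le(4/\mu)^{|I|}\sum_{K\supseteq I}\|\bar F[K]\|_Q^2 .$$
The last sum in (8) therefore has expectation at most
$$\sum_{K\ne\emptyset}\Big(1+\frac{32n^2}\mu\Big)^{|K|}\|\bar F[K]\|_Q^2\le\mathbb E_J\sum_{K\ne\emptyset}\|F_J[K]\|_Q^2\le V .$$
It follows that $\mathbb E\|\hat\theta-\theta^\star\|_Q^2\le2V+4\kappa V/n\le6\kappa V$. Finally, the average of $V$ over all sequences of pairs is $\mathbb E\,\mathcal R_F(N)$. □

## C PROOFS ON THE PRICE OF MONOTONICITY

### C.1 Influence vectors and the lower bound

**Lemma 3.** *Let $O$ be an open set of parameters satisfying Assumption 1. Suppose that a gap monotone rule has error at most $\varepsilon^2$ throughout $O$. Then for each $\beta\in O$ there are vectors $\psi_e(\beta)\in\mathcal C_e$ such that*
$$\sum_e\frac{\|\psi_e(\beta)\|_Q^2}{Q_e}\le MT\varepsilon^2,\qquad\partial_v\mathbb E_\beta\hat\theta=\sum_e\langle v,z_e\rangle\psi_e(\beta)\quad\text{for all }v\in\mathbb R^D,$$
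*where $\partial_v$ is the derivative in $\beta$ along $v$.*

*Proof.* Put $\xi_e\triangleq\sum_{t:e_t=e}(r^t-\Phi'(\theta^\beta_e))$ and $\psi_e(\beta)\triangleq\mathbb E_\beta[\xi_e\hat\theta]$.

Condition on the pairs and on all outcomes except $r^t$, where $e_t=e=(a,b)$. Both $\hat\theta_a-\hat\theta_c$ and $\hat\theta_c-\hat\theta_b$ are nondecreasing in $r^t$, so their covariances with $r^t$ are nonnegative. Summing over $t$ and averaging gives $\psi_e(\beta)\in\mathcal C_e$.

The $\xi_e$ are centered and orthogonal, with $\mathbb E\xi_e^2\le MTQ_e$. Bessel's inequality, applied to $\hat\theta-\theta^\beta$, gives the first formula.

The derivative of the log-likelihood along $v$ is $\sum_e\langle v,z_e\rangle\xi_e$. In an exponential family, the mean of a statistic that is integrable on an open parameter set is smooth there and can be differentiated under the integral (Lehmann & Casella, 1998, §1.5). This gives the second formula. □

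*Proof of Theorem 3.* Choose $c,c'$ with $R_{cc'}=R$, and take the feature
$$x\triangleq L^+(\mathbf 1_c-\mathbf 1_{c'})/R_0 .$$
Then $x_c-x_{c'}=\rho$ and $R_0\|x\|_Q^2=\rho$. Every $\psi\in\mathcal C_e$, with $e=(a,b)$, satisfies
$$|\psi_c-\psi_{c'}|\le\psi_a-\psi_b\le\sqrt{R_0}\,\|\psi\|_Q .$$
Apply this to $\psi=L^+u_e$. By the symmetry of $L^+$, it gives $R_0|z_e|\le R_e\le R_0$. Together with Cauchy–Schwarz, it also shows that any vectors $\psi_e\in\mathcal C_e$ satisfy
$$\sum_ez_e\big[(\psi_e)_c-(\psi_e)_{c'}\big]\le\sqrt\rho\,\Big(\sum_e\frac{\|\psi_e\|_Q^2}{Q_e}\Big)^{1/2}. \tag{9}$$

Let $\varepsilon^2$ be the worst error over $|\beta|\le s$, which we may assume finite. Put $m(\beta)\triangleq\mathbb E_\beta[\hat\theta_c-\hat\theta_{c'}]$. By the definition of $R$, we have $|m(\beta)-\beta\rho|\le\sqrt R\,\varepsilon$. By Lemma 3 and (9), we have $m'(\beta)\le\sqrt{\rho MT}\,\varepsilon$ on $(-s,s)$. Integrating over compact subintervals and passing to the limit gives
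$$2s\rho-2\sqrt R\,\varepsilon\le2s\sqrt{\rho MT}\,\varepsilon .$$
Since $R=\rho R_0$, this yields $\varepsilon\ge\sqrt\rho\,/(\sqrt{MT}+\sqrt{R_0}/s)$, which implies the claim. □

### C.2 Proof of Theorem 4

**The program.** By Lemma 2(2), the vectors $\psi_e=Q_eL^+u_e$ are feasible in (4). Their cost is $\sum_eQ_eR_e=\operatorname{rank}L\le A-1$.

The vectors $\psi_e^0\triangleq Q_e\theta^{S_0^{-1}z_e}$ satisfy the linear constraints and have cost $D$. If $\psi$ also satisfies these constraints, then $\sum_e(\psi_e-\psi_e^0)z_e^\top=0$. As $\psi^0_e/Q_e$ is linear in $z_e$, the cross terms vanish, and
$$\sum_e\frac{\|\psi_e\|_Q^2}{Q_e}=D+\sum_e\frac{\|\psi_e-\psi_e^0\|_Q^2}{Q_e}.$$
Hence $D_{\rm mon}\ge D$, with equality exactly when $\psi_e^0\in\mathcal C_e$ for every $e$. On a connected graph this is the stated angle condition.

**Upper bound.** Let $\psi$ solve (4). Let $n_e$ be the number of observations of $e$, and let $\bar r_e$ be their mean outcome. Output $\sum_e\hat s_e\psi_e$, where $\hat s_e\triangleq g^{-1}(\bar r_e)$, or zero if $n_e=0$. This rule is gap monotone because $g^{-1}$ is increasing. Its error vector is $\sum_e(\hat s_e-\theta_e^\beta)\psi_e$.

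The function $g^{-1}$ has a Lipschitz derivative. Conditionally on the pairs, for $n_e\ge1$,
$$\hat s_e-\theta^\beta_e=\frac{\bar r_e-\Phi'(\theta_e^\beta)}{\Phi''(\theta_e^\beta)}+O_{L^2}(1/n_e),$$
uniformly in $\beta$, because fourth moments are uniformly bounded. The leading terms are independent and centered, with variance at most $1/(\mu n_e)$. As $T\to\infty$, we have $T\,\mathbb E[n_e^{-1};n_e\ge1]\to1/Q_e$ and $\mathbb E[n_e^{-2};n_e\ge1]=O(T^{-2})$, while $\mathbb P(n_e=0)$ decays exponentially. Thus $\limsup T\mathcal M_T\le D_{\rm mon}/\mu$.

**Lower bound.** Let $\Lambda\triangleq\liminf T\mathcal M_T$, which is now known to be finite. Along a subsequence, choose gap monotone rules whose worst errors satisfy $T\varepsilon_T^2\to\Lambda$.

Fix a smooth probability density $\pi$ with compact support in the interior of the parameter set. Average the vectors of Lemma 3 to get $\bar\psi_e\triangleq\int\psi_e(\beta)\pi(\beta)\,d\beta\in\mathcal C_e$. By convexity their cost is at most $MT\varepsilon_T^2$. Integration by parts gives
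$$\sum_e\langle v,z_e\rangle\bar\psi_e=\theta^v-\int(\mathbb E_\beta\hat\theta-\theta^\beta)\,\partial_v\pi(\beta)\,d\beta=\theta^v+O(\varepsilon_T).$$
The $\bar\psi_e$ are bounded, and any limit point is feasible in (4) with cost at most $M\Lambda$. Hence $\Lambda\ge D_{\rm mon}/M$. □

*Proof of Remark 3.* The constraint in (4) for the $i$-th feature involves only pairs in copy $i$. It makes the left side of (9), summed over that copy, equal to $\rho$. Each copy therefore contributes at least $\rho$ to the cost. □

### C.3 The entries of Table 1

Let $Q$ be uniform on the edges of a graph with maximum degree $d$. Let $\bar R$ and $\bar R_0$ be the analogues of $R$ and $R_0$ for unit resistors. Then $\kappa=d\bar R$ and $qR_0=d\bar R_0$. We apply Corollary 1 in each case.

**Cliques and expanders.** A disjoint union of cliques of size $k$ has $\bar R=2/k$, so $\kappa<2$. A regular graph with normalized spectral gap $\lambda$ has $\bar R\le2/(d\lambda)$, so $\kappa\le2/\lambda$.

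**Bounded degree.** Since $\bar R_0\le1$, these designs are balanced and their price has order $\bar R$. A path has $\bar R=A-1$. The largest commute time of a torus has order $A\log A$ in dimension two and order $A$ in any fixed higher dimension (Levin & Peres, 2017, Chapter 10).

**Ladders.** Join $a,b\in\{1,\dots,A\}$ when $0<|a-b|\le k$, where $k<A$. Then $k\le d\le2k$. Every edge lies in a clique of size $k+1$, so $\bar R_0\le2/(k+1)$ and $qR_0\le4$. Testing with $\theta_a=a$ gives $\bar R\ge A/(4k^3)$. Since also $\kappa\ge1$, we get $\kappa\gtrsim1+A/k^2$.

For the reverse bound, split the alternatives into at most $4A/k$ consecutive intervals with sizes between $k/4$ and $\lceil k/2\rceil$. Any two adjacent intervals form a clique. Let $\theta$ satisfy $\sum_e\theta_e^2=1$, and let $\mathcal E_j$ be the part of this sum on edges between intervals $j$ and $j+1$.

By Jensen's inequality, the means of $\theta$ on these two intervals differ by at most $4\sqrt{\mathcal E_j}/k$. Likewise, each $\theta_a$ is within $2/\sqrt k$ of the mean on its own interval. Summing over $j$ and applying Cauchy–Schwarz gives $\bar R\lesssim1/k+A/k^3$. Hence $\kappa\asymp1+A/k^2$. □
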